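# Coalitions That Survive Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Ros studied the power of a coalition to achieve a goal in one step of a stochastic game while avoiding failure with a given probability. This article asks whether that power can still be axiomatized when the goal must be maintained, and failure avoided, at all future steps. Strategies are deterministic and have perfect recall, and probability bounds are rational. The answer depends only on which coalitions the language allows. If three of them are pairwise disjoint, then the valid formulae are not recursively enumerable, either over all games or over finite games. Otherwise, validity over all games is decidable. In particular, the logic of two agents is decidable without the empty coalition, and has no sound and weakly complete recursive axiomatization with it.

## 1. Introduction

This article is about coalitions that must avoid failure forever. Consider two self-driving cars, $a$ and $b$, on a circular test track. Before each lap, each car decides whether to drive or to wait in the pit. If both drive, they collide with probability $0.01$. A collision is a failure state and ends the game. All other laps are safe.

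Naumov and Ros [9, 10] introduced a modality that describes one step of such a game. In their sense, coalition $\{a,b\}$ can get both cars around the track and avoid failure with probability $0.99$. It has this power before every lap, but the risks accumulate. In the present article, $[C]_p\varphi$ means that coalition $C$ has a strategy that keeps $\varphi$ true in *all future* non-failure states and avoids failure *forever* with probability at least $p$. For each $\varepsilon>0$,
$$\neg[a,b]_\varepsilon(\text{“Both cars drove the last lap”}),$$
whereas taking turns shows that
$$[a,b]_1(\text{“Some car drove the last lap”}).$$

The Cooperation, Monotonicity, and Unachievability of Falsehood axioms of [10] remain valid under this reading. There are also new principles, such as
$$\neg[C]_p\neg[C]_q\top,\qquad\text{where } p>0 \text{ and } q<1.$$
Indeed, suppose that a strategy of $C$ keeps $\neg[C]_q\top$ true. From any later point, the other agents can bring the conditional probability of survival below $q$ in finitely many steps. By doing so repeatedly, they make failure almost certain. We ask whether all valid principles can be listed.

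Earlier work points in both directions. Pauly [11] axiomatized one-step coalition power. Goranko and van Drimmelen [6] axiomatized its temporal extension ATL [1] and proved it decidable. Chen and Lu [3] added probabilities to ATL. Zhang, Song, Chen, and Wu [14] proved decidability of a probabilistic alternating-time $\mu$-calculus, in which probability bounds apply to single steps and do not accumulate.

For the logic PCTL of Markov chains, satisfiability is decidable in the qualitative fragment [2] and in several quantitative fragments [7]. Chodil and Kučera [4, 5] showed that it is highly undecidable in general, even with “eventually” and “always” as the only temporal operators. Their formulae constrain the probabilities of many different events. Our modality measures only one event, survival, and its goal must hold with certainty. Its logic is decidable for any single coalition, so undecidability has to come from the interaction between coalitions.

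## 2. Outline of the Contribution

We answer the question for every family of allowed coalitions. Section 3 defines the language and its semantics. In Section 4 we show that three pairwise disjoint coalitions rule out any sound and weakly complete recursive axiomatization (Theorem 1). In Section 5 we show that the logic is decidable in all remaining cases (Theorem 2). The empty coalition counts as one of the three. For the two choices of coalitions considered in [10], this gives the following picture.

| | one agent | two agents | three or more agents |
|---|---|---|---|
| without $\varnothing$ | decidable | decidable | not recursively enumerable |
| with $\varnothing$ | decidable | not recursively enumerable | not recursively enumerable |

In the one-step logic, the empty coalition prevents strong completeness, but the logic remains decidable [10]. In the long run, it can prevent even weak completeness.

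We borrow several ideas. Storing counters on the boundary of a convex set, where averaging cannot corrupt them, is due to Chodil and Kučera [4]. The voting game in Lemma 5 follows [6, 11]. Bounding the branching of a model and replacing long paths by direct transitions are used in [2, 7]. The new ingredients are a relay, in which two coalitions hand a survival guarantee back and forth, and a finite description of the guarantees that two coalitions can hold at once.

## 3. Syntax and Semantics

Fix a finite nonempty set of agents $A$, a family $\mathcal C$ of subsets of $A$, and a countably infinite set of propositional variables.

**Definition 1.** Language $\Phi(\mathcal C)$ is given by the grammar
$$\varphi:=v\mid\neg\varphi\mid\varphi\to\varphi\mid[C]_p\varphi,$$
where $v$ is a variable, $C\in\mathcal C$, and $p\in[0,1]$ is rational.

The other Boolean connectives are abbreviations. The games are those of [10].

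**Definition 2.** A *stochastic game* $(S,F,D,P,\pi)$ consists of a set of states $S$, a set of failure states $F\subseteq S$, a nonempty set of actions $D$, a discrete probability distribution $P(s,\delta,\cdot)$ on $S$ for each $s\in S$ and $\delta\in D^A$, and a set $\pi(v)\subseteq S$ for each variable $v$. It is *finite* if $S$ and $D$ are finite.

An *$n$-step history* is a sequence $h=s_0\dots s_n$ of non-failure states. A *strategy* of $C$ is a function $\sigma$ from histories to $D^C$. A *complete strategy* $\tau$ is a strategy of $A$. It *extends* $\sigma$ if $\sigma(h)\subseteq\tau(h)$ for all $h$. Given $\tau$ and an initial state $s_0$, let
$$\Pr(h)=\prod_{i<n}P(s_i,\tau(s_0\dots s_i),s_{i+1}).$$
History $h$ is *possible* if $\Pr(h)>0$. The total probability of the $n$-step histories is nonincreasing in $n$. Its limit is the *survival probability*.

**Definition 3.** For a non-failure state $s$, let $s\Vdash v$ if $s\in\pi(v)$, and interpret the Boolean connectives as usual. Let $s\Vdash[C]_p\varphi$ if $C$ has a strategy, called a *witness*, such that under each complete extension of it, starting from $s$,

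1. the survival probability is at least $p$, and
2. each possible history with at least one step ends in a state that satisfies $\varphi$.

As in [10], the goal is not required to hold in the initial state. A formula is *valid* if it holds in all non-failure states of all games. Definition 3 also makes sense for real subscripts, which we use in proofs.

**Lemma 1.** *Fix an initial state $s$ and a complete strategy $\tau$.*

1. *Suppose that $\tau$ extends a witness of $s\Vdash[C]_p\varphi$, and let $n\ge1$. To each possible $n$-step history $h$ one can assign $p_h\in[0,1]$ so that $h$ ends in a state satisfying $\varphi\wedge[C]_{p_h}\varphi$ and $\sum_h\Pr(h)p_h\ge p$.*
2. *Suppose that $w$ maps histories to $[0,1]$ and $w(h)\le\sum_{s'\notin F}P(s_n,\tau(h),s')\,w(hs')$ for each possible history $h=s_0\dots s_n$. Then the survival probability is at least $w(s)$.*

*Proof.* For part 1, consider the continuation of the witness after $h$. Let $p_h$ be the infimum of the survival probabilities of its complete extensions, starting from the last state of $h$. The continuation witnesses $[C]_{p_h}\varphi$ in that state. For any $\varepsilon>0$, the agents can follow $\tau$ for $n$ steps and then switch to an extension within $\varepsilon$ of the infimum. Hence $p\le\sum_h\Pr(h)p_h+\varepsilon$.

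For part 2, induction on $n$ gives $w(s)\le\sum_h\Pr(h)w(h)\le\sum_h\Pr(h)$, where $h$ ranges over the $n$-step histories. $\boxtimes$

## 4. Incompleteness

In this section $C_0,C_1,C_2$ are distinct pairwise disjoint members of $\mathcal C$. At most one of them is empty, so we assume that $C_1$ and $C_2$ are nonempty.

Let $\mathcal M$ be a deterministic two-counter machine. It starts with zero counters in a control state $q_0$ whose instruction is an increment, and it empties both counters before entering its halting state $q_h$. It is undecidable whether such a machine halts [8]. We construct a formula that is satisfiable exactly when $\mathcal M$ halts.

Following [8], represent counter values $a,b$ by $n=2^a3^b$. For $\Pi\in\{\{2\},\{3\},\{2,3\}\}$, let $\Pi^*$ be the set of positive integers all of whose prime factors are in $\Pi$. A *move* $(q,k,\Pi,q')$ leads from configuration $(q,n)$ to $(q',n/k)$. It is *enabled* if $n/k\in\Pi^*$.

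An increment is a move with $k\in\{1/2,1/3\}$ and $\Pi=\{2,3\}$. A test-and-decrement of the first counter is a pair of moves, one with $k=2$, $\Pi=\{2,3\}$ and one with $k=1$, $\Pi=\{3\}$. The second counter is treated symmetrically. Exactly one move is enabled in each non-halting configuration.

**Definition 4.** The *modes* are the control states and the three sets $\Pi$. Each mode has *options*, which are either *rules* $(k_+,q_+;k_-,q_-)$ or *exits* $(z,\kappa)$:

1. for each move $(q,k,\Pi,q')$, mode $q$ has the rule $(k,q';5k,\Pi)$;
2. mode $q_h$ has the exit $(1/5,10^{-7})$;
3. mode $\Pi$ has the exit $(1,0)$ and, for each $k\in\Pi$, the rule $(k,\Pi;k,\Pi)$.

The two branches of a rule are indexed by $d\in\{+1,-1\}$. For each rule, let $\lambda=1/(k_+^2+k_-^2)$ and $\beta=1-2\lambda$. Note that
$$1/3\le k_d\le15,\qquad\lambda k_d<1,\qquad 4/13\le\beta<1.$$

Informally, a mode is entered with a number $z$ in a register, and a rule passes $k_dz$ to mode $q_d$. Configuration $(q,n)$ corresponds to $z=1/(5n)$. The second branch of a move checks that the move was enabled. An exit $(z,\kappa)$ is meant for register value $z$ and pays a bonus $\kappa$. The next lemma expresses that a disabled move costs more than the bonus can repay.

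**Lemma 2.** *If $\mathcal M$ does not halt, then there are functions $V_q:[0,15]\to[-196,1]$, one for each mode, such that $V_{q_0}(1/5)=0$ and*

1. *$V_q(\theta)\ge V_q(1)-(\theta-1)^2$ for $\theta\ge1$;*
2. *$V_q(\theta)\ge\kappa-(\theta-z)^2$ for each exit $(z,\kappa)$ of $q$ and $\theta\le1$;*
3. *$V_q(\theta)\ge\lambda\sum_dV_{q_d}(k_d\theta)$ for each rule of $q$ and $\theta\le1$.*

*Proof.* Let $V_\Pi(\theta)=-\inf_{m\in\Pi^*}(\theta-1/m)^2$. Items 1 and 2 are immediate for this function. Item 3 holds because, for $k\in\Pi$,
$$k^{-2}V_\Pi(k\theta)=-\inf_{m\in\Pi^*}\bigl(\theta-1/(km)\bigr)^2\le V_\Pi(\theta).$$

For a control state $q$, let $V_q(\theta)=0$ if $\theta=1/(5n)$ for a configuration $(q,n)$ of the infinite run of $\mathcal M$. Otherwise, let $V_q(\theta)=\min\{\theta,1\}^4/324$. Item 1 is immediate. Item 2 says that $\theta^4/324+(\theta-1/5)^2\ge10^{-7}$. The first summand suffices for $\theta\ge1/10$, and the second suffices for $\theta<1/10$.

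For item 3, consider a move $(q,k,\Pi,q')$. If $\theta$ does not correspond to a configuration $(q,n)$ of the run, then the right-hand side is at most $\lambda k^4\theta^4/324$, and $\lambda k^4=k^2/26<1$.

Suppose now that $\theta=1/(5n)$ and $(q,n)$ is on the run. We need $V_{q'}(k\theta)+V_\Pi(k/n)\le0$. If the move is enabled, the first summand is zero and the second is nonpositive. Otherwise, $|km-n|\ge1/3$ for each $m\in\Pi^*$. Hence $|k/n-1/m|$ is at least $1/(18n^2)$ if $m\le6n$, and at least $1/(6n)$ if $m>6n$. Thus $V_\Pi(k/n)\le-1/(324n^4)$. Also, $V_{q'}(k\theta)\le1/(324n^4)$ because $k\theta\le1/n$. $\boxtimes$

We measure survival guarantees on the scales
$$h_0(y)=\tfrac14+10^{-6}y,\qquad h_1(y)=h_2(y)=\tfrac34+10^{-6}y.$$
Write $\langle i,y\rangle\psi$ for $[C_i]_{h_i(y)}\psi$, and call $y$ the *level* of this guarantee. Register value $z$ will be represented by level $-z^2$ for $C_0$ and level $z$ for $C_1$. Put $M=10^5$ and, for each rule,
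$$b_d=3d-1,\qquad c_d=1+\frac{b_d-1}{\beta},\qquad w_d=\frac{2\lambda b_d+2d/k_d}{\beta}.$$
Thus $b_+=2$, $b_-=-4$, and $|k_dw_d|<33$.

Give each exit its own *label*, and give each rule its own nine labels $R,T_\pm,U_\pm,E_\pm,L_\pm$. The labels of exits and the labels $R$ are *initial*. Labels have the following *ceilings*, where a blank means that there is no ceiling.

| label | for $C_0$ | for $C_1$ | for $C_2$ |
|---|---|---|---|
| exit $(z,\kappa)$ | $\kappa-z^2$ | $z$ | $1$ |
| $R$ | | $1$ | $1$ |
| $T_d$ | | | $3d$ |
| $U_d$ | | $3d$ | |
| $E_d$ | $-dM$ | $3d+k_dw_d$ | $c_d$ |
| $L_d$ | $-dM$ | $b_d+w_d$ | $c_d$ |

The intended transitions are from $R$ to $T_\pm$, from $T_d$ to $E_d$ or $U_d$, and from $U_d$ to $L_d$ or to an initial label of mode $q_d$.

Take variables $o_1,o_2$, and two variables $\ell^0,\ell^1$ for each label $\ell$. We call the superscript the *parity*. Let $B^j=o_1\vee\bigvee_\ell\ell^j$. Let $\mathrm{In}^j_q$ be the disjunction of $\ell^j$ over the initial labels of the options of mode $q$.

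**Definition 5.** Formula $\Theta$ is the conjunction of

1. the statement that at most one of these variables is true;
2. $\ell^j\to\neg\langle i,y\rangle\top$, for $j\in\{0,1\}$, whenever $y$ is the ceiling of $\ell$ for $C_i$;
3. for each rule, each $d$, and each $j\in\{0,1\}$,
$$\begin{aligned}
R^j&\to\langle2,0\rangle(o_2\vee T_+^j\vee T_-^j),\\
T_d^j&\to\langle2,b_d\rangle(o_2\vee E_d^j\vee U_d^j\vee L_d^{1-j}\vee\mathrm{In}^{1-j}_{q_d}),\\
U_d^j&\to\langle1,b_d\rangle B^{1-j}.
\end{aligned}$$

Let
$$\varphi_{\mathcal M}=\Theta\wedge\mathrm{In}^0_{q_0}\wedge\langle0,-1/25\rangle\Theta\wedge\langle1,1/5\rangle B^0.$$

By item 2, in a state that satisfies $\Theta$, the level of any true guarantee is strictly below the relevant ceiling.

**Lemma 3.** *If $\mathcal M$ does not halt, then $\varphi_{\mathcal M}$ is not satisfiable.*

*Proof.* Fix a game. An *entry* to mode $q$ is a triple $(s,u,y)$ such that, for some $j$,
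$$s\Vdash\Theta\wedge\mathrm{In}^j_q\wedge\langle0,u\rangle\Theta\wedge\langle1,y\rangle B^j.$$
Levels are bounded, so there is a least $\Delta\ge0$ such that
$$u+2\theta y-\theta^2\le V_q(\theta)+\Delta\tag{1}$$
for all modes $q$, all entries to $q$, and all $\theta\in[0,1]$. The ceilings give $y<1$ for each entry. Hence, for $\theta>1$, the left-hand side of (1) is at most $(u+2y-1)-(\theta-1)^2$. By item 1 of Lemma 2, inequality (1) therefore holds for all $\theta\in[0,15]$.

**Claim.** *For each entry to $q$ and each $\theta\in[0,1]$,*
$$u+2\theta y-\theta^2<V_q(\theta)+\tfrac{11}{13}\Delta.$$

*Proof of Claim.* If $s$ has the label of an exit $(z,\kappa)$, then $u<\kappa-z^2$ and $y<z$. The claim follows from item 2 of Lemma 2.

Suppose that $s$ has the label $R$ of a rule. We play for at most three steps, during which each $C_i$ holds one guarantee. At each step the three coalitions follow witnesses of their guarantees, which is possible because they are disjoint. The other agents act in any fixed way. Part 1 of Lemma 1, with $n=1$, then gives each coalition a new level for the same goal. If failure is assigned level $h_i^{-1}(0)$, the expected new level is at least the old one.

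Initially, $C_0$ and $C_1$ hold the guarantees of the entry, and $C_2$ holds the one that Definition 5 provides at $R^j$.

- After the first step, the three goals allow only states labeled $T_d^j$. There $C_2$ replaces its guarantee with the one provided at $T_d^j$.
- After the second step, the goals allow only $E_d^j$ and $U_d^j$. At $E_d^j$ we stop. At $U_d^j$, coalition $C_1$ replaces its guarantee with the one provided there.
- After the third step, the goals allow only $L_d^{1-j}$ and $\mathrm{In}^{1-j}_{q_d}$. In the latter case, the state and the levels of $C_0$ and $C_1$ form an entry to $q_d$.

Count failure at the first step as a visit to $T_+$ followed by $E_+$. Count failure at the second or third step as a visit to $E_d$ or $L_d$, respectively. This convention preserves the inequalities below, because the level of failure is below all ceilings and $b_+\le c_+$.

Let $p_d,e_d,l_d$ be the probabilities of visiting $T_d,E_d,L_d$. Put $t_d=e_d+l_d$ and $m_d=p_d-t_d$. Then $p_++p_-=1$, and $m_d$ is the probability of reaching an entry through branch $d$. Let $W_d$ and $Y_d$ be the probability-weighted sums of the levels of $C_0$ and $C_1$ over these entries.

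The guarantees of $C_2$, together with its ceilings, give
$$0\le3p_+-3p_-,\qquad b_dp_d\le c_dt_d+m_d.$$
The second inequality is equivalent to $(b_d-1)(t_d-\beta p_d)\ge0$. Hence
$$t_-\le\beta p_-\le\beta/2\le\beta p_+\le t_+.$$
Put $\xi=t_+-t_-\ge0$. Since $\beta\ge4/13$, the numbers $p_d,t_d,m_d$ differ by at most $5\xi$ from their *ideal values* $1/2,\beta/2,\lambda$. Also, $m_++m_-\le1-\beta/2\le11/13$.

The guarantees of $C_1$ and $C_0$ give
$$y\le\sum_d(3d\,p_d+k_dw_de_d),\tag{2}$$
$$b_d(l_d+m_d)\le(b_d+w_d)l_d+Y_d,\tag{3}$$
$$u<-M\xi+W_++W_-.\tag{4}$$
Inequality (4) is strict because ceilings are strict and $t_+>0$. Adding $k_d$ times (3) to (2), for both $d$, yields
$$y\le O+\sum_dk_dY_d,\qquad\text{where }O=\sum_d(3d\,p_d+k_dw_dt_d-k_db_dm_d).\tag{5}$$
At the ideal values, $O=\sum_d5d/2=0$.

Apply (1), with $k_d\theta$ in place of $\theta$, to the entries reached through branch $d$. Together with (4) and (5), this gives
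$$u+2\theta y-\theta^2<-M\xi+\Psi+\tfrac{11}{13}\Delta,$$
where
$$\Psi=2\theta O-\theta^2+\sum_dm_d\bigl(k_d^2\theta^2+V_{q_d}(k_d\theta)\bigr).$$
The expression $\Psi$ is affine in the six numbers $p_d,t_d,m_d$. Their coefficients have absolute values at most $6$, $66$, and $120+225+196$, respectively, so all are below $600$. At the ideal values, $\Psi=\lambda\sum_dV_{q_d}(k_d\theta)$, which is at most $V_q(\theta)$ by Lemma 2. Therefore
$$\Psi\le V_q(\theta)+6\cdot600\cdot5\xi\le V_q(\theta)+M\xi.$$
This proves the claim. $\boxtimes$

The claim and the minimality of $\Delta$ imply $\Delta=0$. If $s\Vdash\varphi_{\mathcal M}$, then $(s,-1/25,1/5)$ is an entry to $q_0$. For $\theta=1/5$, the claim gives $0<V_{q_0}(1/5)=0$, a contradiction. $\boxtimes$

**Lemma 4.** *If $\mathcal M$ halts, then $\varphi_{\mathcal M}$ is satisfiable in a finite game.*

*Proof.* We construct a tree, then a Markov chain, and then a game.

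*The tree.* Each vertex carries an option and a register value $z$. The root carries the only rule of $q_0$ and $z=1/5$. A vertex with a rule has two children. Child $d$ has value $k_dz$ and an option of mode $q_d$, chosen as follows.

- For a control state $q$ and value $1/(5n)$, take the rule of the move enabled in $(q,n)$, or the exit if $q=q_h$.
- For a mode $\Pi$, the value is $1/m$ with $m\in\Pi^*$. Take the exit if $m=1$, and otherwise take the rule of a prime dividing $m$.

The tree is finite because $\mathcal M$ halts. Each exit $(z,\kappa)$ is reached with value $z$, and each rule is reached with a value at most $1/2$.

*The chain.* Replace each vertex by one state for each label of its option, connected by the intended transitions. States labeled by exits, $E_d$, or $L_d$ have self-loops. A state has the parity of the depth of its vertex, except that $L_d$ has the opposite parity.

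Let $\varepsilon\ge0$ be a parameter. Working from the leaves up, we define transition probabilities and three numbers $x_0,x_1,x_2$ for each state. If the label has a ceiling for $C_i$, then $x_i$ is that ceiling minus $\varepsilon$, with the exception of $x_1$ at $R$. In all remaining cases, $x_i$ is the expected value of $x_i$ at the next state.

From $R$, the chain moves to $T_d$ with probability $1/2+d\varepsilon/6$. Let $y_d$ be the number $x_1$ at the initial state of child $d$, and put
$$\alpha_d=\beta\Bigl(1+\frac{\varepsilon}{b_d-1}\Bigr),\qquad\gamma_d=\frac{(1-\alpha_d)(b_d-y_d)}{w_d-\varepsilon}.$$
Starting from $T_d$, the chain reaches $E_d$, $L_d$, and child $d$ with probabilities $\alpha_d-\gamma_d$, $\gamma_d$, and $1-\alpha_d$. These choices make the expected next value of $x_2$ equal to $0$ at $R$ and to $b_d$ at $T_d$. They make the expected next value of $x_1$ equal to $b_d$ at $U_d$.

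First let $\varepsilon=0$. We show by induction from the leaves that these probabilities are positive and that $x_1=z$ at the initial state of each vertex. By the induction hypothesis, $0<y_d=k_dz\le1<1/(\lambda k_d)$. Hence
$$\frac{\gamma_d}{\alpha_d}=\frac{b_d-y_d}{b_d+d/(\lambda k_d)}\in(0,1).$$
The calculation leading to (5) now holds with equalities and ideal values. So at $R$ we have $x_1=\lambda\sum_dk_dy_d=z$.

In the calculation of $x_0$ at $R$, the terms containing $M$ cancel. Thus $x_0+z^2$ at $R$ is $\lambda$ times the sum of the same quantity at the two children. At an exit it equals $\kappa$. The exit of $q_h$ occurs in the tree, so $x_0>-1/25$ at the root.

At the root only, shift a small fixed probability from $T_-$ to $T_+$. This increases the expected next value of $x_2$. It also increases $x_1$, because $x_1>3$ at $T_+$ and $x_1<-3$ at $T_-$. If the shift is small enough, continuity gives an $\varepsilon\in(0,1)$ for which

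- all the probabilities above are positive,
- $x_1<1$ at each state labeled $R$, and
- $x_0>-1/25$ and $x_1>1/5$ at the root.

Fix this $\varepsilon$. Each $x_i$ is now strictly below its ceiling, if there is one. Moreover, $0<h_0(x_0)<1/2<h_i(x_i)<1$ for $i=1,2$.

*The game.* In each state of the chain, make true only the variable given by its label and parity. Add an absorbing failure state and two absorbing non-failure states, satisfying only $o_1$ and only $o_2$. The actions are *go*, *stay*, and *attack*. Choose agents $a_1\in C_1$ and $a_2\in C_2$, and ignore the actions of all others. Agent $a_1$ *owns* the states labeled $U_d$, and agent $a_2$ owns those labeled $R$ or $T_d$. In a state of the chain:

- If $a_i$ is attacked by the other agent and does not attack, the game moves to $o_i$ with probability $h_i(x_i)$ and fails otherwise.
- If both attack, the game moves to $o_1$ with probability $h_0(x_0)$ and fails otherwise.
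- If neither attacks, the game follows the chain, unless the state has an owner who plays *stay*. In that case the state does not change.

We verify $\Theta$ in each non-failure state. Item 1 of Definition 5 is clear. A double attack holds $C_0$ to survival probability $h_0(x_0)$. For $i=1,2$, an attack by the other agent holds $C_i$ to at most $h_i(x_i)$, whatever $a_i$ does. This proves item 2.

For item 3, let the owner $a_i$ play *go* once and *stay* ever after. The play then follows the chain no further than the next state owned by $a_i$, and can leave the chain only for $o_i$ or failure. All non-failure states so reached satisfy the goal in item 3.

For the survival bound, use part 2 of Lemma 1. Let $w$ be the required subscript for the initial history, $h_i(x_i)$ for later histories that end in the chain, and $1$ at $o_i$. At the first step, the required inequality holds by the choice of probabilities if there is no attack. It also holds under attack, because $x_i$ exceeds the required level by $1-\varepsilon$. At later steps it holds with equality: the state is unchanged, or $x_i$ is the expected next value of $x_i$, or $a_i$ is attacked.

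At the root, playing *stay* forever witnesses $\langle1,1/5\rangle B^0$ by the same argument. Finally, the function $h_0(x_0)$, extended by $1$ to $o_1$ and $o_2$, satisfies part 2 of Lemma 1 under every complete strategy. Hence the root satisfies $\langle0,-1/25\rangle\Theta$, and therefore $\varphi_{\mathcal M}$. $\boxtimes$

**Theorem 1 (incompleteness).** *If $\mathcal C$ contains three distinct pairwise disjoint coalitions, then the set of valid formulae of $\Phi(\mathcal C)$ is not recursively enumerable. Thus no recursive axiomatization is sound and weakly complete. The same holds for validity in finite games. Both statements remain true when subscripts are restricted to a suitable fixed finite set.*

*Proof.* By Lemmas 3 and 4, formula $\neg\varphi_{\mathcal M}$ is valid, in either sense, exactly when $\mathcal M$ does not halt. The set of non-halting machines is not recursively enumerable. The numbers in Definition 4 come from a finite set independent of $\mathcal M$, and hence so do the subscripts of $\varphi_{\mathcal M}$. $\boxtimes$

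## 5. Decidability

In this section $\mathcal C$ contains no three distinct pairwise disjoint coalitions. We first reduce satisfiability of a formula $\varphi$ to the existence of a set that satisfies a one-step closure condition. We then show that this set can be described by finitely many real numbers.

The empty coalition has only one strategy, so $[\varnothing]_p\psi$ is equivalent to $[\varnothing]_p\top\wedge[\varnothing]_0\psi$. We may thus assume that $p=0$ or $\psi=\top$ in each subformula $[\varnothing]_p\psi$ of $\varphi$. Let $\Sigma$ be the least set that contains $\varphi$, contains $[\varnothing]_0\top$ if $\varnothing\in\mathcal C$, is closed under subformulae, and contains $[C]_0\psi$ whenever it contains $[C]_p\psi$. This set is finite.

A *type* is a set $t\subseteq\Sigma$ that respects the Boolean connectives on $\Sigma$. Write $t\prec t'$ if $[\varnothing]_0\psi\in t$ always implies that both $\psi$ and $[\varnothing]_0\psi$ belong to $t'$. This relation is transitive. Type $t$ is *reflexive* if $t\prec t$. Observe that

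$(*)$ if $t\prec t'$ and $t'$ is not reflexive, then $t'$ contains more formulae of the form $[\varnothing]_0\psi$ than $t$ does.

A *task* is a pair $g=(C,\psi)$ such that $[C]_0\psi\in\Sigma$, with $\psi=\top$ if $C=\varnothing$. It is *available* in $t$ if $[C]_p\psi\in t$ for some $p$. In that case $t_g$ denotes the largest such $p$. A *plan* is a set of tasks with pairwise disjoint coalitions that contains $(\varnothing,\top)$ if $\varnothing\in\mathcal C$. By the assumption on $\mathcal C$, a plan has at most two tasks.

**Definition 6.** A *node* is a triple $(t,G,x)$, where $t$ is a type, $G$ is a plan, and $x\in[0,1]^G$. For each $g=(C,\psi)\in G$, we require that $g$ be available in $t$, that $\psi\in t$, and that $x_g\ge t_g$. The *demand* of the node for a task $g$ available in $t$ is $x_g$ if $g\in G$, and $t_g$ otherwise.

Informally, $G$ lists the tasks in progress and $x$ lists their current survival guarantees.

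A *$(t,H)$-weighting* $\mu$ assigns nonnegative weights, of total mass $|\mu|\le1$, to nodes $(t',H,x')$ with $t\prec t'$. For $g\in H$, let $\mu[g]=\sum\mu(t',H,x')\,x'_g$. The weighting *refutes* $[B]_r\chi$ if $\chi$ is missing from the type of some node in its support.

**Definition 7.** A *request* for type $t$ is a pair $(H,N)$. Here $H$ is a plan whose tasks are available in $t$. The set $N$ consists of all formulae $[A]_r\chi\in\Sigma\setminus t$ and at most one further formula $[B]_r\chi\in\Sigma\setminus t$, where $B$ includes all coalitions of $H$.

An *answer* to this request at a node of type $t$ is a $(t,H)$-weighting $\mu$ such that

1. $\mu[g]$ is at least the demand of the node for $g$, for each $g\in H$;
2. for each $[B]_r\chi\in N$, either $\mu$ refutes it or $|\mu|<r$.

A set of nodes is *closed* if, at each of its nodes, each request has an answer supported in the set.

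**Lemma 5.** *Formula $\varphi$ is satisfiable if and only if it belongs to the type of a node in some closed set.*

*Proof.* $(\Rightarrow)$ Fix a game in which $\varphi$ is satisfied. The type of a non-failure state is the set of formulae of $\Sigma$ true in it. Let $X$ consist of the nodes $(t,G,x)$ for which some state $s$ of type $t$ satisfies $[C]_{x_g}\psi$ for all $g=(C,\psi)\in G$. Taking the smallest plan, we see that some node of $X$ has $\varphi$ in its type.

Consider a node of $X$, a corresponding state $s$, and a request $(H,N)$. For each task of $H$, choose a witness at $s$ that meets the demand, and combine these witnesses. If $N$ contains a formula $[B]_r\chi$ with $B\ne A$, extend the combination to a strategy of $B$. Since that formula is false at $s$, this strategy has a complete extension $\tau$ that violates one of the conditions of Definition 3 for it. If there is no such formula, let $\tau$ be any complete extension. In both cases, for every $[B]_r\chi\in N$, including those with $B=A$, either the survival probability under $\tau$ is below $r$, or some possible history with at least one step ends outside $\chi$.

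For $n\ge1$, define $\mu_n$ by letting each possible $n$-step history $h$ contribute weight $\Pr(h)$ to a node $(t',H,x')$. Here $t'$ is the type of the last state of $h$, and $x'_g$ is the maximum of $t'_g$ and the number $p_h$ that Lemma 1 provides for task $g$. This node is in $X$. Lemma 1, applied to the empty coalition, gives $t\prec t'$. Each $\mu_n$ meets the demands, and $|\mu_n|$ tends to the survival probability. Hence
$$(1-\varepsilon)\mu_n+\varepsilon\sum_{i\ge1}2^{-i}\mu_i$$
is an answer when $n$ is large and $\varepsilon>0$ is small. So $X$ is closed.

$(\Leftarrow)$ Let $X$ be closed. We build a game whose states are the nodes of $X$ and one absorbing failure state. A variable is true at a node if it belongs to its type. Number the formulae of $\Sigma$ by the residues modulo $|\Sigma|$. An action consists of a residue and either a vote for one task or an abstention.

At a node of type $t$, an action profile determines a request $(H,N)$ as follows. The plan $H$ consists of the tasks $(C,\psi)$ available in $t$ for which all members of $C$ vote. The further formula of $N$ is the one numbered by the sum of the residues, provided that Definition 7 allows it. The game moves according to a chosen answer supported in $X$, and fails with the remaining probability.

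We show by induction that a formula of $\Sigma$ holds at a node exactly when it belongs to its type $t$. Only the modal case needs an argument.

Suppose that $[C]_p\psi\in t$. If $g=(C,\psi)$ is a task, let the members of $C$ always vote for it. Every later node has $g$ in its plan, and hence $\psi$ in its type. Part 2 of Lemma 1, with the demand for $g$ as $w$, gives survival probability at least $t_g\ge p$. If $(C,\psi)$ is not a task, then $C=\varnothing$ and $p=0$, and all later types contain $\psi$ by the definition of $\prec$. In both cases $[C]_p\psi$ holds by the induction hypothesis.

Suppose that $[C]_p\psi\notin t$, and consider any strategy of $C$. At the first step, let the agents outside $C$, if there are any, abstain and choose residues that select this formula. The formula then belongs to $N$. So either the first step is survived with probability below $p$, or it can lead to a node where $\psi$ is false. Thus the strategy is not a witness. $\boxtimes$

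We now define the finite descriptions.

**Definition 8.** A *description* consists of

- a possibly empty interval $I(t,g)\subseteq[t_g,1]$ for each type $t$ and each task $g$ available in $t$;
- a set $K$ of triples $(t,G,J)$, where $t$ is a type, $G$ is a plan, and $J\subseteq G$;
- a *rank* for each triple in $K$, which is either $1$ or a subscript occurring in $\Sigma$.

The *class* of a node $(t,G,x)$ is $(t,G,J)$, where $J$ consists of the tasks $g\in G$ for which $x_g$ is the greatest element of $I(t,g)$. The node is *admissible* if its class is in $K$ and $x_g\in I(t,g)$ for all $g\in G$. The *described set* $Y$ consists of the admissible nodes $(t,G,x)$ that satisfy one of the following conditions, in which $\rho$ is the rank of the class.

1. Type $t$ is reflexive and $\rho=1$. Such nodes are called *free*.
2. Type $t$ is reflexive, $\rho<1$, and some $(t,G)$-weighting $\mu$ supported on free nodes has $|\mu|<\rho$ and $\mu[g]\ge x_g$ for all $g\in G$.
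3. Type $t$ is not reflexive, and each request of the form $(G,N)$ has an answer supported in $Y$.

The recursion in condition 3 has depth at most $|\Sigma|$, by $(*)$.

**Lemma 6.** *Every closed set is contained in a closed described set.*

*Proof.* Let $X$ be closed. Let $I(t,g)$ be the union of the intervals $[t_g,x_g]$ over all nodes $(t,G,x)\in X$ with $g\in G$. Let $K$ be the set of classes of the nodes of $X$. All nodes of $X$ are then admissible.

At each node $\omega=(t,G,x)\in X$, fix an answer supported in $X$ to each request of the form $(G,N)$. There is at least one such request. Let $\rho(\omega)$ be the least $r$ such that one of these answers does not refute some formula $[B]_r\chi$ of its set $N$. If there is no such formula, let $\rho(\omega)=1$. Note that if $\rho(\omega)<1$, then one of the fixed answers has mass below $\rho(\omega)$. Define the rank of a class as the largest value of $\rho(\omega)$ over its nodes in $X$. Let $Y$ be the described set.

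**Step 1: $X\subseteq Y$.** Let $(t,G,x)\in X$ have a reflexive type and a class of rank $\rho<1$. Start with one of its fixed answers $\mu_0$ such that $|\mu_0|<\rho$. Obtain $\mu_{n+1}$ from $\mu_n$ by replacing each non-free node of the support with one of that node's fixed answers, multiplied by its weight. If the replaced node has a reflexive type, use an answer of mass below $r_0$, the largest subscript in $\Sigma$ that is less than $1$.

Each $\mu_n$ is a $(t,G)$-weighting with $|\mu_n|\le|\mu_0|$ and $\mu_n[g]\ge x_g$ for $g\in G$. By $(*)$, a sequence of successive replacements meets at most $|\Sigma|$ nodes of non-reflexive types. Hence the weight of the non-free nodes in $\mu_n$ is at most $r_0^{\,n-|\Sigma|}$, which tends to zero.

Choose $\alpha>1$ with $\alpha|\mu_0|<\rho$. Delete the non-free nodes from $\mu_n$ and multiply the remaining weights by $\alpha$. For large $n$, the result satisfies condition 2 of Definition 8. Since free nodes belong to $Y$ by definition, all nodes of $X$ with reflexive types are in $Y$. The other nodes of $X$ satisfy condition 3, by induction using $(*)$.

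**Step 2: $Y$ is closed.** Consider a node $\omega=(t,G,x)\in Y$ and a request $(H,N)$.

*Case I: $H\ne G$.* Plans have at most two tasks, so $G\cap H$ has at most one. If it contains a task $g$, the definition of $I(t,g)$ provides a node of $X$ of type $t$ whose demand for $g$ is at least $x_g$. If $G\cap H$ is empty, take any node of $X$ of type $t$. For each $g'\in H\setminus G$, the demand of $\omega$ is $t_{g'}$, the least possible. So an answer at the chosen node, supported in $X$, is also an answer at $\omega$. It is supported in $Y$ by Step 1.

*Case II: $H=G$.* If $t$ is not reflexive, condition 3 provides an answer. Suppose that $t$ is reflexive. Let $(t,G,J)$ be the class of $\omega$ and let $\rho$ be its rank. Choose $\omega^*\in X$ in this class with $\rho(\omega^*)=\rho$, and let $\nu$ be its fixed answer to $(G,N)$. Nodes $\omega$ and $\omega^*$ have the same coordinates on $J$, so $\nu[g]\ge x_g$ for $g\in J$.

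Define $\omega^+=(t,G,x^+)$, where $x_g^+=x_g$ for $g\in J$ and $x_g^+=x_g/(1-\varepsilon)$ for $g\in G\setminus J$. For small $\varepsilon>0$, this node is admissible and has the same class as $\omega$. It also belongs to $Y$: if $\rho<1$, divide the weighting of condition 2 by $1-\varepsilon$.

Let $\nu'$ be $\varepsilon\nu$ together with additional weight $1-\varepsilon$ on $\omega^+$. Since $t$ is reflexive, $\nu'$ is a $(t,G)$-weighting. It is supported in $Y$ and satisfies $\nu'[g]\ge x_g$ for all $g\in G$. It refutes every formula that $\nu$ refutes. For each formula $[B]_r\chi\in N$ that $\nu$ does not refute, we have $r\ge\rho$ and $|\nu|<r$.

If $\rho=1$, then any such formula has $r=1$, and $|\nu|<1$ implies $|\nu'|<1$. So $\nu'$ is an answer. If $\rho<1$, take the weighting $\mu$ of condition 2 for $\omega$. For small $\eta>0$, the weighting $(1-\eta)\mu+\eta\nu'$ has mass below $\rho$, meets the demands, and refutes every formula that $\nu$ refutes. So it is an answer supported in $Y$. $\boxtimes$

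**Theorem 2 (decidability).** *If $\mathcal C$ contains no three distinct pairwise disjoint coalitions, then the set of valid formulae of $\Phi(\mathcal C)$ is decidable.*

*Proof.* By Lemmas 5 and 6, formula $\varphi$ is satisfiable exactly when some described set is closed and has a node whose type contains $\varphi$.

We use the following form of Carathéodory's theorem [12]: the expectation of a bounded random vector in $\mathbb R^n$ is a convex combination of at most $n+1$ of its values. Normalize a nonzero weighting, and apply this fact to the vector that consists of the coordinates $x_g$ of a node and the indicators of all types. It follows that any weighting can be replaced by one on at most $2^{|\Sigma|}+3$ nodes of its support, with the same values $\mu[g]$ and the same weight for each type. The replacement has the same mass and refutes the same formulae. Thus Definitions 7 and 8 only need weightings of this bounded size.

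Apart from the endpoints of its intervals, a description consists of finite data, with finitely many possibilities that can be listed from $\varphi$. Fix one possibility and unfold the recursion in Definition 8. Membership in $Y$ then becomes a first-order formula over the ordered field of real numbers, with the endpoints as parameters. So does the statement that $Y$ is closed and has a node whose type contains $\varphi$. Quantify the endpoints existentially and take the disjunction over all possibilities. The truth of the resulting sentence is decidable by Tarski's theorem [13]. Finally, a formula is valid exactly when its negation is not satisfiable. $\boxtimes$

## 6. Conclusion

We have extended the modality of Naumov and Ros from one step to the entire future and determined when its logic has a complete recursive axiomatization. It has one exactly when no three allowed coalitions are pairwise disjoint, and then it is decidable. For example, it is decidable for any number of agents if each allowed coalition contains more than a third of them.

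The two proofs show why the boundary lies at three. With at most two tasks in progress, a change of plan preserves at most one survival guarantee, and an interval describes its possible values. With three, one coalition can change its task while the other two carry a point of a parabola, and that point can store a pair of counters.

We have not determined the complexity of the decidable cases or given explicit axioms for them. We also leave open whether Theorem 2 holds for validity in finite games, and what happens when strategies may be randomized.
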